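\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ap}{\mathsf{ap}}
\newcommand{\bl}{\mathsf{bl}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Cn}{\mathrm{Cn}}

\title{A Short Correctness Proof for Compiled\\ Static Preferences in Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgrande, Schaub, and Tompits translate a logic program with preferences on
its rules into an ordinary extended logic program. We give a short,
self-contained proof of their correctness theorem. For a finite propositional
program whose rules carry a fixed strict partial order, the answer sets of the
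translation, restricted to the literals of the original program, are exactly
the consistent order-preserving answer sets. Both directions follow from one
observation: whenever the translation fails to release a rule, some rule of
higher priority is held up in one of two specific ways. We also show that the
translation never has an inconsistent answer set. The word ``consistent'',
absent from the first statement of the theorem, therefore cannot be dropped.
\end{abstract}

\section{Introduction}

A logic program may have several answer sets, and priorities on its rules
offer a way of choosing among them. One may demand, for instance, that a rule
be used only after every more important rule has been used or ruled out. An
answer set that can be built under this discipline is called \emph{order
preserving}. Delgrande, Schaub, and Tompits~\cite{dst00} showed how to impose
the discipline from inside the program, by adding control atoms that release
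the rules in turn. Their central result~\cite[Theorem~4]{dst00} says that, for
a static order, this translation selects precisely the order-preserving answer
sets.

In this paper we give a short proof of that result. The setting is a finite
propositional program with a strict partial order on its rules. The statement
concerns consistent answer sets, as in the journal version~\cite{dst03}, and
the literals that merely record the order are projected away. We show that
both provisos are forced, and we determine what happens in the inconsistent
case.

The argument owes its brevity to two things. First, control atoms never occur
under negation as failure. A candidate answer set $X$ of the original program
therefore determines the reduct of the translation, and we can work with the
least set closed under that reduct without ever describing it. Second, a
single lemma explains why a rule can fail to be released in this set. It
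offers two reasons, which match the two clauses in the definition of order
preservation, and it serves both directions of the theorem. We need no
bookkeeping of the stages of a consequence operator, no intermediate fixpoint
semantics, and no result from earlier work.

Section~\ref{sec:defs} fixes notation, and Section~\ref{sec:prefs} recalls the
translation. The theorem is stated and proved in Section~\ref{sec:props}.
Section~\ref{sec:issues} examines its hypotheses, and
Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and
conclude.

\section{Definitions and Notation}\label{sec:defs}

We use the answer set semantics of Gelfond and Lifschitz~\cite{gl91}. A
\emph{literal} is a propositional atom $A$ or its negation $\neg A$, and a set
of literals is \emph{consistent} if it never contains both. A \emph{program}
is a finite set of rules
\[
L_0\leftarrow L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n ,
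\]
where the $L_i$ are literals. For such a rule $r$, put $\head(r)=L_0$,
$\body^+(r)=\{L_1,\dots,L_m\}$, and $\body^-(r)=\{L_{m+1},\dots,L_n\}$, and
write $\body(r)$ for the whole right-hand side. Members of $\body^+(r)$ are
\emph{prerequisites}. A set $X$ of literals \emph{defeats} $r$ if it meets
$\body^-(r)$. The \emph{reduct} of a program $\Pi$ by $X$ is
\[
\Pi^X=\{\head(r)\leftarrow\body^+(r)\mid
        r\in\Pi,\ X\text{ does not defeat }r\}.
\]

Let $B$ be a program without $\mathit{not}$. A set of literals is
\emph{closed} under $B$ if it contains the head of each rule of $B$ whose body
it includes. The least such set is $\cl(B)$. It can be built one literal at a
time, so it can be listed without repetition in such a way that each entry is
the head of a rule of $B$ whose prerequisites all occur earlier. We call such
a list a \emph{derivation}. Let $\Cn(B)$ be $\cl(B)$ if that set is
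consistent, and the set of all literals otherwise. Then $X$ is an
\emph{answer set} of $\Pi$ if $X=\Cn(\Pi^X)$. For consistent $X$, this just
means $X=\cl(\Pi^X)$.

The \emph{generating rules} of $X$ are
\[
\Gamma^X_\Pi=\{r\in\Pi\mid \body^+(r)\subseteq X,\
               X\text{ does not defeat }r\}.
\]
An enumeration $\langle r_1,\dots,r_m\rangle$ of a set of rules is
\emph{grounded} if $\body^+(r_i)\subseteq\{\head(r_j)\mid j<i\}$ for all $i$.
We use the following standard fact.
\begin{quote}
(F)\quad A consistent set $X$ is an answer set of $\Pi$ iff
$X=\head(\Gamma^X_\Pi)$ and $\Gamma^X_\Pi$ has a grounded enumeration.
\end{quote}
To see this, note that $X$ is closed under $\Pi^X$ iff
$\head(\Gamma^X_\Pi)\subseteq X$. If $X$ is an answer set, the rules used in a
derivation of $X$ come from $\Gamma^X_\Pi$ and their heads exhaust $X$.
Appending the remaining generating rules gives a grounded enumeration.
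Conversely, induction along a grounded enumeration gives
$\head(\Gamma^X_\Pi)\subseteq\cl(\Pi^X)$.

\section{Logic Programs with Preferences}\label{sec:prefs}

The notions in this section are those of~\cite{dst00}. A \emph{statically
ordered program} is a pair $(\Pi,<)$, where $\Pi$ is a program and $<$ is a
strict partial order on $\Pi$. We read $r<s$ as giving $s$ priority over $r$.
The literals of the language of $\Pi$ are called \emph{regular}, and $\Lit$
denotes the set of them.

The order is represented inside the program by new atoms $r\prec s$. (We
identify rules with their names.) Thus $(\Pi,<)$ stands for the program
\[
P=\Pi\cup F,\qquad F=\{(r\prec s)\leftarrow{}\mid r<s\}.
\]
We regard $<$ as an order on $P$ in which members of $F$ are comparable to
nothing. The atoms $r\prec s$ with $r,s\in P$, and their negations, are the
\emph{preference literals}. The translation also uses new atoms $\ap(r)$,
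$\bl(r)$, $\ok(r)$, and $\ok'(r,s)$ for $r,s\in P$, which we call \emph{tags}.
Informally, the first three say that $r$ is applied, blocked, and released for
consideration.

\begin{definition}
The translation $\mathcal T(\Pi,<)$ consists of the following rules, for all
$r,s,u\in P$, where $P=\{s_1,\dots,s_k\}$.
\[
\begin{array}{rrcll}
a_1(r):&\head(r)&\leftarrow&\ap(r)\\
a_2(r):&\ap(r)&\leftarrow&\ok(r),\ \body(r)\\
b_1(r,L):&\bl(r)&\leftarrow&\ok(r),\ \naf L&(L\in\body^+(r))\\
b_2(r,L):&\bl(r)&\leftarrow&\ok(r),\ L&(L\in\body^-(r))\\[1ex]
c_1(r):&\ok(r)&\leftarrow&\ok'(r,s_1),\dots,\ok'(r,s_k)\\
c_2(r,s):&\ok'(r,s)&\leftarrow&\naf(r\prec s)\\
c_3(r,s):&\ok'(r,s)&\leftarrow&r\prec s,\ \ap(s)\\
c_4(r,s):&\ok'(r,s)&\leftarrow&r\prec s,\ \bl(s)\\[1ex]
t(r,s,u):&r\prec u&\leftarrow&r\prec s,\ s\prec u\\
\mathit{as}(r,s):&\neg(s\prec r)&\leftarrow&r\prec s
\end{array}
\]
A set $X\subseteq\Lit$ is a \emph{preferred answer set} of $(\Pi,<)$ if
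$X=Y\cap\Lit$ for some answer set $Y$ of $\mathcal T(\Pi,<)$.
\end{definition}

The behaviour that the translation is meant to capture is the following.

\begin{definition}\label{def:pres}
An answer set $X$ of $\Pi$ is \emph{$<$-preserving} if it is inconsistent, or
if $\Gamma^X_\Pi$ has a grounded enumeration $\langle r_1,\dots,r_m\rangle$
such that, whenever $r_i<s$:
\begin{enumerate}
\item if $s\in\Gamma^X_\Pi$, then $s=r_j$ for some $j<i$;
\item if $s\notin\Gamma^X_\Pi$, then $\body^+(s)\not\subseteq X$ or
      $\{\head(r_j)\mid j<i\}$ defeats $s$.
\end{enumerate}
\end{definition}

For example, let $r_1$ be $p\leftarrow\naf q$ and $r_2$ be
$q\leftarrow\naf p$, with $r_2<r_1$. The answer set $\{p\}$ is $<$-preserving.
The answer set $\{q\}$ is not, because $r_1$ is defeated only after $r_2$ has
been used. In the translation this shows up as a deadlock: $q$ waits for
$\ok(r_2)$, which waits for $\bl(r_1)$, which waits for $q$.

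\section{Properties of the Translation}\label{sec:props}

We can now state the correctness theorem.

\begin{theorem}\label{thm:main}
Let $(\Pi,<)$ be a statically ordered program and let $X\subseteq\Lit$. Then
$X$ is a preferred answer set of $(\Pi,<)$ iff $X$ is a consistent
$<$-preserving answer set of $\Pi$. In that case, exactly one answer set $Y$
of $\mathcal T(\Pi,<)$ satisfies $Y\cap\Lit=X$.
\end{theorem}

Write $Q=\mathcal T(\Pi,<)$, and for $X\subseteq\Lit$ put
\[
E=\{\,r\prec s,\ \neg(s\prec r)\mid r<s\,\},\qquad
Z_X=\cl(Q^{X\cup E}).
\]
We say that a rule of $Q$ \emph{survives} a reduct if it is not defeated.
The first lemma disposes of the preference literals and shows that the sets
$Z_X$ are the only candidates for answer sets of $Q$.

\begin{lemma}\label{lem:reduct}
For every $X\subseteq\Lit$, the preference literals in $Z_X$ are those of $E$.
The answer sets of $Q$ are exactly the sets $Z_X$ for which $X$ is consistent
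and $Z_X\cap\Lit=X$.
\end{lemma}

\begin{proof}
Let $Y$ be any set of literals. Preference literals are heads only of the
rules $t$, $\mathit{as}$, and $a_1(f)$ with $f\in F$. Since $<$ is transitive,
these rules lead from $E$ to no further preference literal. So $\cl(Q^Y)$
contains no preference literal outside $E$. Suppose that the same is true of
$Y$, and let $f\in F$. Every $c_2(f,s)$ survives in $Q^Y$, so $\cl(Q^Y)$
contains in turn all $\ok'(f,s)$, then $\ok(f)$, $\ap(f)$, and $\head(f)$. By
$\mathit{as}$, it includes $E$. This proves the first claim. It also shows
that every consistent answer set of $Q$ has preference part $E$.

No tag occurs under $\mathit{not}$. Hence $Q^Y=Q^{X\cup E}$ whenever $Y$ has
regular part $X$ and preference part $E$. A consistent answer set of $Q$ with
regular part $X$ therefore equals $Z_X$. Conversely, if $X$ is consistent and
$Z_X\cap\Lit=X$, then $Z_X=\cl(Q^{Z_X})$. This set is consistent, because $X$
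and $E$ are and no negated tag is a head, so it is an answer set.

Finally, an inconsistent answer set would contain all literals and so defeat
every rule $c_2$. All other rules of $Q$ have a prerequisite, so $\Cn$ of the
reduct would be empty, a contradiction.
\end{proof}

From now on, fix a consistent $X\subseteq\Lit$, and write $Z=Z_X$ and
$\Gamma=\Gamma^X_\Pi$. Survival refers to $Q^{X\cup E}$. For $r\in\Pi$, the
rule $a_2(r)$ survives iff $X$ does not defeat $r$, the rule $b_1(r,L)$
survives iff $L\notin X$, and $c_2(r,s)$ survives iff $r\not<s$. Rules without
$\mathit{not}$ always survive.

The next lemma is the heart of the proof. It assumes no relation between $X$
and $Z\cap\Lit$, which is why it can be used in both directions.

\begin{lemma}\label{lem:key}
If $r\in\Pi$ and $\ok(r)\notin Z$, then there is $s\in\Pi$ with $r<s$ such that
\begin{enumerate}
\item[\rm(A)] $s\in\Gamma$ and $\body^+(s)\not\subseteq Z$, or
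\item[\rm(B)] $s\notin\Gamma$, $\body^+(s)\subseteq X$, and $Z$ does not
              defeat $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $u\geq r$ to be $<$-maximal with $\ok(u)\notin Z$. By $c_1(u)$, some
$\ok'(u,s)$ is missing from $Z$. By $c_2(u,s)$ we have $u<s$, so $s\in\Pi$,
and $(u\prec s)\in Z$ by Lemma~\ref{lem:reduct}. By $c_3(u,s)$ and $c_4(u,s)$,
neither $\ap(s)$ nor $\bl(s)$ is in $Z$. Yet $r<s$ by transitivity, and so
$\ok(s)\in Z$ by the choice of $u$.

If $s\in\Gamma$, then $a_2(s)$ survives, so $\ap(s)\notin Z$ gives (A). If
$s\notin\Gamma$, then $\bl(s)\notin Z$ gives $\body^+(s)\subseteq X$ by the
rules $b_1$, and $\body^-(s)\cap Z=\emptyset$ by the rules $b_2$. This is (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduct}, it suffices to show, for consistent $X$, that
$Z\cap\Lit=X$ iff $X$ is a $<$-preserving answer set of $\Pi$.

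\medskip\noindent
\emph{If.} Let $\langle r_1,\dots,r_m\rangle$ be as in
Definition~\ref{def:pres}. By (F), $X=\head(\Gamma)$.

Consider the set consisting of $X$, $E$, and all tags except the $\ap(r)$ with
$r\in\Pi\setminus\Gamma$. It is closed under $Q^{X\cup E}$. Indeed, for
$r\in\Pi\setminus\Gamma$ the rule $a_2(r)$ is defeated or has a regular
prerequisite outside $X$, and the body of $a_1(r)$ is absent. For
$r\in\Gamma$, the head of $a_1(r)$ is in $X$. The rules with preference heads
stay within $E$, and all remaining heads belong to the set. Hence
$Z\cap\Lit\subseteq X$.

For the reverse inclusion, we show $\head(r_i)\in Z$ by induction on $i$. By
groundedness and the induction hypothesis, $\body^+(r_j)\subseteq Z$ for all
$j\leq i$. Let $r_i<s$. Condition~1 of Definition~\ref{def:pres} now excludes
(A) for $s$. Condition~2 excludes (B), since the heads preceding $r_i$ are in
$Z$. So $\ok(r_i)\in Z$ by Lemma~\ref{lem:key}, and $a_2(r_i)$ and $a_1(r_i)$
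yield $\head(r_i)\in Z$.

\medskip\noindent
\emph{Only if.} Let $Z\cap\Lit=X$. By the definition of $\Gamma$, no rule
$s\in\Pi$ satisfies (A) or (B). So $\ok(r)\in Z$ for all $r\in\Pi$, by
Lemma~\ref{lem:key}. The only rule with head $\ap(r)$ is $a_2(r)$, so for
$r\in\Pi$ we have $\ap(r)\in Z$ iff $r\in\Gamma$. Regular literals are heads
only of the rules $a_1(r)$ with $r\in\Pi$, so $X=\head(\Gamma)$.

Fix a derivation of $Z$, and enumerate $\Gamma$ as
$\langle r_1,\dots,r_m\rangle$ in the order in which the atoms $\ap(r)$
appear. Then
\begin{equation}\tag{$*$}
\text{every regular literal preceding $\ap(r_i)$ is $\head(r_j)$ for some $j<i$.}
\end{equation}
The prerequisites of $r_i$ precede $\ap(r_i)$. Thus the enumeration is
grounded, and $X$ is an answer set of $\Pi$ by (F).

Now let $r_i<s$. The atom $\ap(r_i)$ is preceded by $\ok(r_i)$, and this by
$\ok'(r_i,s)$. As $c_2(r_i,s)$ does not survive, $\ok'(r_i,s)$ is preceded by
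$\ap(s)$ or by $\bl(s)$. In the first case, $s=r_j$ for some $j<i$. In the
second, $\bl(s)$ was obtained by a rule $b_1$ or $b_2$. Then either
$\body^+(s)\not\subseteq X$, or, by $(*)$, some $\head(r_j)$ with $j<i$
defeats $s$. The first case forces $s\in\Gamma$ and the second forces
$s\notin\Gamma$, so both conditions of Definition~\ref{def:pres} hold.
\end{proof}

Since both conditions are vacuous for the empty order, the theorem and (F)
also give the following.

\begin{corollary}
Every preferred answer set of $(\Pi,<)$ is an answer set of $\Pi$. The
preferred answer sets of $(\Pi,\emptyset)$ are the consistent answer sets of
$\Pi$.
\end{corollary}

\section{Further Issues and Refinements}\label{sec:issues}

The wording of Theorem~\ref{thm:main} differs from that
of~\cite[Theorem~4]{dst00} in three respects. We explain why each is needed.

First, in~\cite{dst00} an answer set of the translation is intersected with a
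language that includes the preference literals. By Lemma~\ref{lem:reduct},
this yields $X\cup E$ where we obtain $X$. If $<$ is non-empty, $X\cup E$
cannot be an answer set of $\Pi$, so the equivalence has to be read up to the
fixed set $E$. Projecting to $\Lit$ loses no information.

Second, the original statement has no consistency requirement, and without one
it is false. The program $\{a\leftarrow{},\ \neg a\leftarrow{}\}$ has the
answer set $\Lit$, which is $<$-preserving by Definition~\ref{def:pres} but is
not preferred. Theorem~\ref{thm:main} shows that an inconsistent answer set is
the only possible exception, and that it is always one.

\begin{corollary}
The preferred answer sets of $(\Pi,<)$ coincide with the $<$-preserving answer
sets of $\Pi$ iff $\Pi$ has no inconsistent answer set.
\end{corollary}

Third, \cite{dst00} calls $<$ an order, and we take this to mean a strict
partial order, as is stipulated in~\cite{dst03}. Acyclicity would not be
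enough. Let $r_1,r_2,r_3$ be the rules $b\leftarrow{}$, $c\leftarrow d$, and
$a\leftarrow b$, related only by $r_1<r_2$ and $r_2<r_3$. The enumeration
$\langle r_1,r_3\rangle$ satisfies Definition~\ref{def:pres} for $X=\{a,b\}$.
Suppose that the translation had an answer set with regular part $X$. As in
Lemma~\ref{lem:reduct}, it would be consistent and contain $r_1\prec r_2$ and
$r_2\prec r_3$. In a derivation, $b$ would then be preceded by $\ok(r_1)$,
hence by $\ok(r_2)$, hence by $\ap(r_3)$ or $\bl(r_3)$. But $\ap(r_3)$ must
come after $b$, and the only rule for $\bl(r_3)$ is defeated.

\section{Comparison with Related Work}\label{sec:related}

The translation, order preservation, and the theorem are due to Delgrande,
Schaub, and Tompits~\cite{dst00}, who build on a method of Delgrande and
Schaub for default logic~\cite{ds97}. The theorem is stated in~\cite{dst00}
without proof. It follows a six-part result on the tags and the stages at
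which they are derived, and a result on the order of the generating rules of
the translation (Theorems~2 and~3 there). Our ``only if'' direction uses two
ideas from those results: every rule is eventually released, and higher rules
are decided first. Here the former is immediate from Lemma~\ref{lem:key}, and
the latter is read off a single derivation. The full treatment is the journal
article~\cite{dst03}, which already confines order preservation to consistent
answer sets. It also treats dynamic preferences, about which we claim nothing.

Schaub and Wang~\cite{sw03} characterise the same answer sets as the fixpoints
of a priority-respecting consequence operator. They relate this operator both
to order preservation and to the consequences of the reduced translation
(their Theorems~14 and~15). The operator withholds a rule while some higher
rule remains active and unapplied, and this condition is the closest
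forerunner of (A) and (B). Our proof needs no such operator, because
Lemma~\ref{lem:key} obtains (A) and (B) directly from the closure of $Z$.
Eiter et al.~\cite{eflp} implement the same semantics by a different encoding,
based on meta-interpretation. Arguing about answer sets through the order of a
derivation is a standard technique, associated with Fages~\cite{fages94}.

Our comparison with \cite{dst03} and \cite{sw03} rests on the definitions and
results in their main texts. We have not compared our argument line by line
with the proofs in their appendices.

\section{Conclusion}\label{sec:concl}

For a finite propositional program with a static strict partial order on its
rules, we have shown that the answer sets of the translation correspond one to
one to the consistent order-preserving answer sets. A candidate answer set
fixes the reduct of the translation, and a maximal unreleased rule then points
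to a higher rule that is held up in one of two ways. Ruling out these two ways
is the main step in each direction.

\end{document}
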